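\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\acal}{\mathcal{A}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\ccal}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{On purification by small mutations in the continuous mixed strategies model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the replicator equation on the simplex of mixed strategies of an $N\times N$ game, with mutations given by a diffusion of intensity $D$ reflected at the boundary. The simplex is assumed to have no obtuse dihedral angle. Selection alone does not distinguish among the populations whose mean is an evolutionarily stable strategy (ESS). We prove that small mutations do. If the ESS is regular and leaves some pure strategy unused, then as $D\to0$ the population splits into pure strategists, in the ESS proportions, and remains so for all later times. This holds for all initial data if the ESS is global. In a general game it holds for every initial density, bounded between positive constants, from which the mean strategy without mutations tends to the ESS. If instead the ESS is completely mixed, every solution ends up spread over the whole simplex, with bounds independent of $D$.
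\end{abstract}

\section{Introduction}

An \textit{evolutionarily stable strategy} (ESS) prescribes how often each pure strategy is played in a population, but not who plays it. The population may be \textit{monomorphic}, with all individuals randomizing in the same way. It may be a \textit{polymorphism of pure strategists}, in which nobody randomizes. It may also be any other distribution with the same mean. Which of these states evolution produces is a question going back to Maynard Smith \cite{MS}.

Selection alone gives no answer. It multiplies the initial distribution by the exponential of an affine function, so the initial distribution is never forgotten \cite{Akin,Hines80,Zeeman}. Accordingly, Boccabella, Natalini and Pareschi \cite{BNP} found in their continuous mixed strategies model that every density with the equilibrium mean is stationary. They closed their paper by proposing, for any number $N$ of pure strategies, to add mutations in the form of a diffusion $D\Delta f$.

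For $N=2$ this equation was introduced by Ruijgrok and Ruijgrok \cite{RR}, whose work is the closest to ours. For the Hawk or Dove game they computed a stationary density in terms of Airy functions, found that it keeps full support as $D\to0$, and observed numerically that it attracts the solutions. We know of no result on the long time behavior for general $N$. Mutations and perturbations of a population at an ESS are also discussed in \cite{Hines82}. Other works break the tie through finite population size \cite{BGS,NOR,OH,TAN} or additional ecological structure \cite{DM}. Vanishing mutation limits have been studied for finitely many types \cite{BBA}, and for a fixed fitness function with several peaks \cite{AV,LP}. Here the fitness depends on the population, and at equilibrium it is constant on a whole face of the simplex.

We show that the outcome depends on whether the ESS $m^*$ uses all the pure strategies. If it does, there is no concentration: $f$ is eventually bounded in $L^2$ and $\log f$ in $L^1$, uniformly in $D$ (Theorem \ref{thm:mixed}). Suppose instead that some pure strategies are unused, and that they do strictly worse against $m^*$, which is the generic situation. Then our main result (Theorem \ref{thm:main}) is that
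\[
f(t)\ \longrightarrow\ \sum_i m^*_i\,\delta_{v_i}\qquad\text{as }D\to0,\text{ uniformly for large }t,
\]
where the $v_i$ are the pure strategies. We prove this for all initial data when the ESS is global, so that even a population in which everybody plays $m^*$ breaks up. In an arbitrary game we prove it for data, bounded between positive constants, from which the model of \cite{BNP} leads to $m^*$. For such data a time $t\gg D^{-1/3}|\log D|$ suffices. The simplex must have no obtuse dihedral angle, which covers both the regular simplex and the coordinates of \cite{BNP}.

The mechanism is a form of selection for mutational robustness \cite{NCH}. Mutations towards the unused strategies impose a loss of fitness, or \textit{load}, of order $D^{1/3}$. The load is smaller in the corners of the optimal face, where the slanted walls reflect mutants back towards that face. To compute it we compare model problems on tangent cones, an idea borrowed from Robin and magnetic Laplacians \cite{BDP,LPa}; see \cite{CKPRS} for linear potentials near a smooth boundary. The main difficulty is dynamical. The direct estimates allow the payoffs to fluctuate by $D^{1/6}$, which is much more than the advantage of the corners. We remove these fluctuations by an exponential change of unknown, and prove that the energy of the new unknown is almost decreasing.

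Section 2 contains the model and the basic estimates. Section 3 treats completely mixed equilibria. In Section 4 we compare the loads of the faces. In Section 5 we prove the main theorem, and then discuss stationary solutions of arbitrary games and an example. The last section lists what remains open.

\section{The continuous mixed strategies model with mutations}

\subsection{Setting of the model}

Let $\Omega\subset\R^n$, $n=N-1\ge1$, be a closed simplex with vertices $v_1,\dots,v_N$. A point $p\in\Omega$ represents the mixed strategy $q(p)=(q_1,\dots,q_N)$ formed by its barycentric coordinates. Given a payoff matrix $\acal$, the probability density $f(t,p)$ solves
\begin{equation}\label{model}
\partial_t f=D\Delta f+Vf,\qquad V=(q-m)\cdot\acal m,\qquad m(t)=\int_\Omega qf,
\end{equation}
with homogeneous Neumann conditions, as in \cite{RR}. We assume
\begin{equation}\label{H}
c_{ij}:=-\nabla q_i\cdot\nabla q_j\ge0\qquad(i\ne j).
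\end{equation}
Since $\Delta=\sum_{i<j}c_{ij}\partial^2_{v_i-v_j}$, this says that mutations are made of symmetric transfers of probability between two pure strategies. The equation proposed in \cite{BNP} is the case $\Omega=\{p_i\ge0,\ \sum p_i\le1\}$.

For a strategy $m^*$ put
\[
y=m-m^*,\qquad r=(m^*-m)\cdot\acal m,\qquad w_j=m^*\cdot\acal m^*-(\acal m^*)_j .
\]
Then $m^*$ is an ESS if and only if $r>0$ for all $m\neq m^*$ near $m^*$ \cite{HS}. We call it \textit{global} if $r>0$ for all $m\ne m^*$. Let $I$ be its support, $Z$ the complement of $I$, and $F$ the face spanned by the $v_i$, $i\in I$. We have $w_i=0$ on $I$. The ESS is \textit{regular} if $w_j>0$ on $Z$, and \textit{completely mixed} if $Z=\emptyset$.

Except in Subsection \ref{sub:stat}, $m^*$ is a regular ESS. With $W=\sum_{j\in Z}w_jq_j$ we can write
\begin{equation}\label{V}
V=-W+g(t)\cdot q,\qquad |g|\le C|y|,\qquad g\cdot m^*=r .
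\end{equation}
Here and below $c,C$ are positive constants independent of $D$ and of time. We have $r=\int Wf-y\cdot\acal y$, and the form $-y\cdot\acal y$ is positive definite on the directions of $F$. The distance of $y$ from these directions is $O(\int Wf)$. Hence there is $\rho>0$ such that
\begin{equation}\label{ess}
r\ge c\Big(|y|^2+\int Wf\Big)\qquad\text{if }|y|\le\rho .
\end{equation}
For a global ESS this holds for all $y$, by compactness. A completely mixed ESS is global, since then $r=-y\cdot\acal y$.

We write $\|\cdot\|$ for the $L^2$ norm. A \textit{profile} is a bounded $\phi\in H^1(\Omega)$ with $\|\phi\|=1$. We set
\[
M(\phi)=\int q\phi^2,\qquad Q(\phi)=\int \big(D|\nabla\phi|^2+W\phi^2\big),
\]
\[
L=\{\lambda\in\R^N:\ \lambda_j=0\text{ for }j\in Z,\ \lambda\cdot m^*=0\}.
\]
A profile is \textit{balanced} if $M(\phi)\perp L$, that is, if $(M_i(\phi))_{i\in I}$ is proportional to $m^*$. In that case
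\begin{equation}\label{bal}
|M(\phi)-m^*|\le C\int W\phi^2,\qquad |g\cdot M(\phi)-r|\le C|y|\int W\phi^2 .
\end{equation}

\subsection{Global existence and basic estimates}

Let $f_0$ be a probability measure. For a given continuous $m(\cdot)$, solve the linear problem, normalize its mass and take the mean. This map is a contraction on time intervals whose length depends only on $\acal$, so (\ref{model}) has a unique global solution. For $D,t>0$ it is $C^1$ in time with values in $L^2$, and continuous with values in the domain of the Neumann Laplacian.

We use two standard facts. First, the kernel of $e^{tD\Delta}$ satisfies the Gaussian bounds \cite{GS}, in particular
\begin{equation}\label{kernel}
c\,e^{-C|p-p'|^2/(Dt)}\le k_t(p,p')\le C\big(1+(Dt)^{-n/2}\big).
\end{equation}
Since $|V|\le C$, the solution is bounded and bounded away from zero on compact subsets of $t>0$. For small $D$,
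\begin{equation}\label{crude}
-C/D\le\log f(t,p)\le C|\log D|\qquad(t\ge1).
\end{equation}
Second, we have the Feynman--Kac formula
\begin{equation}\label{FK}
f(t,p)=\mathbb E\Big[f(t-\tau,X_\tau)\exp\int_0^\tau V(t-\sigma,X_\sigma)\,d\sigma\Big].
\end{equation}
Here $X$ is obtained from $p+\sqrt{2D}B$, with $B$ a Brownian motion, by normal reflection. In a convex set every continuous path has a unique such reflection \cite{Tanaka}. The reflection term does not increase $|X-p|$, so It\^o's formula and the exponential martingale inequality give
\begin{equation}\label{displ}
\mathbb P\Big(\sup_{\sigma\le\tau}|X_\sigma-p|\ge\delta\Big)\le Ce^{-c\delta^2/(D\tau)} .
\end{equation}

By the dual form of (\ref{FK}), for Lipschitz $\chi$ and bounded $t-s\geq0$,
\[
\int\chi f(t)=\int\chi\, e^{\int_s^tV}f(s)+O(\sqrt D).
\]
So, as $D\to0$, any sequence of time translates of solutions has a subsequence converging weakly, locally uniformly in time, to a measure solution with $D=0$.

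The next lemma is the time dependent form of computations of Donsker and Varadhan \cite{DV} and of Agmon \cite{Agmon}.

\begin{lemma}
For every profile $\phi$,
\begin{equation}\label{A}
\frac d{dt}\int\phi^2\log f\ge g\cdot M(\phi)-Q(\phi).
\end{equation}
If $\Phi(t,p)$ is $C^1$ in $t$ and Lipschitz in $p$, and $\Psi=e^\Phi f/\|e^\Phi f\|$, then
\begin{equation}\label{B}
\frac d{dt}\log\|e^\Phi f\|=g\cdot M(\Psi)-Q(\Psi)+\int\big(\partial_t\Phi+D|\nabla\Phi|^2\big)\Psi^2 .
\end{equation}
\end{lemma}
\begin{proof}
With $u=\log f$ we have $\int\phi^2\Delta f/f=\|\phi\nabla u-\nabla\phi\|^2-\|\nabla\phi\|^2$. Also $\int e^{2\Phi}f\Delta f=\|e^\Phi f\nabla\Phi\|^2-\|\nabla(e^\Phi f)\|^2$. Now use (\ref{V}).
\end{proof}

\subsection{Stability of the mean strategy}

The mean strategy is stable as long as the population keeps some diversity. We express this by the condition
\begin{equation}\label{div}
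|y|\le\kappa\quad\Longrightarrow\quad\int|\lambda\cdot q|\,f\ge\kappa|\lambda|\quad\text{for all }\lambda\in L .
\end{equation}

\begin{lemma}\label{lem:track}
For all $\kappa,\varepsilon>0$ there is $\gamma>0$ with the following property. Suppose that $D\le\gamma$ and $|y(s)|\le\gamma$, and that (\ref{div}) and $\int Wf\le\gamma$ hold on $[s,t]$. Then $|y|\le\varepsilon$ on $[s,t]$.
\end{lemma}
\begin{proof}
We may take $\varepsilon$ small in terms of $\kappa$ and $\rho$. If the claim fails, there are counterexamples with $\gamma\to0$ and $|y|\le\varepsilon=|y(t)|$ on $[s,t]$. We pass to a limit solution $\mu_\sigma$ with $D=0$, which is supported on $F$. If $t-s$ stays bounded, the limit starts with $y=0$ and is stationary, a contradiction.

Otherwise we get a solution for $\sigma\le0$ with $|y|\le\varepsilon=|y(0)|$, under which $\lambda\cdot q$ has variance at least $\kappa^2|\lambda|^2/4$. Put
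\[
\Lambda(\sigma)=-\min_{\lambda\in L}\log\int e^{\lambda\cdot q}\,d\mu_\sigma .
\]
The minimized function is convex, and its Hessian is at least $c\kappa^2$ on the unit ball. At $0$ it vanishes and its gradient has norm at most $|y|$. So $0\le\Lambda\le C_\kappa|y|^2$. On $F$ the function $V-r$ has the form $\lambda\cdot q$ with $\lambda\in L$, whence $\Lambda'=-r\le-c_\kappa\Lambda$. Being bounded on $(-\infty,0]$, $\Lambda$ vanishes. Then $r\equiv0$ and $y(0)=0$, a contradiction.
\end{proof}

\section{Games with a completely mixed ESS}

\begin{theorem}[No concentration]\label{thm:mixed}
Let $m^*$ be a completely mixed ESS. There is $C=C(\Omega,m^*)$ such that, for every $D>0$, every solution satisfies
\[
\|f(t)\|_{L^2}+\|\log f(t)\|_{L^1}\le C\qquad\text{for all large }t .
\]
Moreover $\lim_{D\to0}\sup_{f_0}\limsup_{t\to\infty}|m(t)-m^*|=0$.
\end{theorem}
\begin{proof}
Fix a smooth positive probability density $\varrho$ on $\Omega$ with mean strategy $m^*$. Let $u=\log f$ and $H=-\int\varrho u$. By Jensen's inequality $H\ge-C$, and
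\begin{equation}\label{Hp}
H'=-r-D\int\varrho|\nabla u|^2+D\int\nabla\varrho\cdot\nabla u\le-r+D\big(C-c\|\nabla u\|^2\big).
\end{equation}
Let $\Pi$ be the $L^2$ projection onto affine functions. Poincar\'e's inequality gives $|\nabla\Pi u|\le C\|\nabla u\|$. For affine $a$ we have $\int a\Delta f/f=\int(a|\nabla u|^2-\nabla a\cdot\nabla u)$, so
\[
|\partial_t\Pi u-V|\le CD(1+\|\nabla u\|^2).
\]
Put $\Gamma=\log\|e^{u-\Pi u}\|$. Again by Jensen's inequality, $\Gamma\ge-C$. We apply (\ref{B}) with $\Phi=-\Pi u$. For a large constant $C_1$, the function $\mathcal L=\Gamma+C_1H$ satisfies
\[
\mathcal L'\le D\big(C_2-\|\nabla\Psi\|^2-\|\nabla u\|^2\big).
\]

Suppose that $\|\nabla\Psi\|^2+\|\nabla u\|^2\le C_2+1$ at some time. Then $\nabla\Pi u$ is bounded, so $f/\|f\|$ is comparable to $\Psi$. Nash's inequality gives $\int\Psi\ge c$, and so $\|f\|\le C$. Consequently $f\ge1/(2|\Omega|)$ on a set of measure at least $c$. Poincar\'e's inequality and $u\le f$ then give $\|u\|_{L^1}\le C$. Thus $H$, $\Pi u$ and $\Gamma$ are bounded, say $\mathcal L\le C_3$.

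It follows that $\mathcal L'\le-D$ whenever $\mathcal L>C_3$, so $\mathcal L\le C_3$ for all large $t$. This bounds $H$ and $\Gamma$ separately. The first bound controls $\|u\|_{L^1}$ and $\Pi u$, and the second then controls $\|f\|$.

The slab $\{|\lambda\cdot q|\le2\kappa|\lambda|\}$ has measure $O(\kappa)$ for $0\ne\lambda\in L$, so the $L^2$ bound implies (\ref{div}) for a fixed $\kappa$. By (\ref{Hp}) there are arbitrarily large times with $r\le CD$. The last assertion now follows from (\ref{ess}) and Lemma \ref{lem:track}.
\end{proof}

\section{The mutation load at the corners}\label{sec:load}

From now on $Z\ne\emptyset$ and $h=D^{1/3}\to0$. This section uses only (\ref{H}) and the facts that $I,Z\neq\emptyset$ and $w_j>0$ on $Z$.

For $\xi\in\R^n$ write $\xi_k=\nabla q_k\cdot\xi$. For $Z\subset S\subsetneq\{1,\dots,N\}$, let $Y_S$ be the span of the independent vectors $\nabla q_k$, $k\in S$. Let $\ccal_S=\{\xi\in Y_S:\xi_k>0\text{ for }k\in S\}$ and
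\[
E(S)=\inf_{\|\varphi\|=1}\int_{\ccal_S}\Big(|\nabla\varphi|^2+\sum_{j\in Z}w_j\xi_j\varphi^2\Big).
\]
The infimum does not change if $Y_S$ is replaced by a larger subspace, since the new variables separate. We set
\[
E_i=E(\{i\}^c)\quad(i\in I),\qquad E^*=\sum_{i\in I}m^*_iE_i .
\]
We shall use the localization formula, valid when $\sum_P\chi_P^2=1$:
\begin{equation}\label{IMS}
\sum_P|\nabla(\chi_P\varphi)|^2=|\nabla\varphi|^2+\varphi^2\sum_P|\nabla\chi_P|^2 .
\end{equation}

\begin{lemma}\label{lem:cone}
$E(S)$ is positive and nonincreasing in $S$. For distinct $i,j\in I$,
\[
\min(E_i,E_j)<E(\{i,j\}^c).
\]
\end{lemma}
\begin{proof}
Let $k,l\notin S$ be distinct. Translating a compactly supported test function far along $v_k-v_l$ shows that $E(S\cup\{k\})\le E(S)$.

Call $S$ \textit{minimal} if $E(S')>E(S)$ whenever $Z\subset S'\subsetneq S$. Every admissible set contains a minimal one with the same value. We claim that for minimal $S$ the infimum is attained, which also proves positivity. Take smooth $\theta_0,\theta_1$ with $\theta_0^2+\theta_1^2=1$, $\theta_1=0$ on $(-\infty,1]$ and $\theta_0=0$ on $[2,\infty)$. For $P\subset S\setminus Z$ let
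\begin{equation}\label{chi}
\chi_P=\prod_{k\in P}\theta_1(\xi_k/R)\prod_{k\in(S\setminus Z)\setminus P}\theta_0(\xi_k/R).
\end{equation}
Extended by zero, $\chi_P\varphi$ is a test function for $E(S\setminus P)$. By (\ref{IMS}), for large $R$ the energy of $\varphi$ is at least $(E(S)+c)\|\varphi\|^2-C\|\chi_\emptyset\varphi\|^2$. On the support of $\chi_\emptyset$ the potential tends to infinity at infinity, so $\varphi\mapsto\chi_\emptyset\varphi$ is compact from the form domain to $L^2$. Hence $E(S)$ lies below the essential spectrum, and there is a normalized minimizer $\varphi\ge0$. By even reflection and Harnack's inequality, $\varphi>0$ in the relative interior of each facet $\Sigma_k=\partial\ccal_S\cap\{\xi_k=0\}$.

Now choose a minimal $S\subset\{i,j\}^c$ with $E(S)=E(\{i,j\}^c)$. Since $\sum_k\nabla q_k=0$,
\[
\sum_{k\in S,\ l\notin S}c_{kl}=\Big|\sum_{k\in S}\nabla q_k\Big|^2>0 .
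\]
Choose $l\notin S$ with $c_{kl}>0$ for some $k\in S$. On $\ccal_{S\cup\{l\}}$ consider $e^{-\alpha\xi_l}\varphi(\xi')$, where $\alpha>0$ and $\xi'$ is the orthogonal projection of $\xi$ onto $Y_S$. The integral of $e^{-2\alpha\xi_l}$ over the half line above $\xi'$ does not depend on $\xi'$. So the Rayleigh quotient equals
\[
E(S)-\alpha\int_{\ccal_S}\nabla q_l\cdot\nabla(\varphi^2)+\alpha^2|\nabla q_l|^2
=E(S)-\alpha\sum_{k\in S}\frac{c_{kl}}{|\nabla q_k|}\int_{\Sigma_k}\varphi^2+\alpha^2|\nabla q_l|^2 .
\]
By (\ref{H}) this is less than $E(S)$ for small $\alpha$. Monotonicity then forces $l\in\{i,j\}$. If, say, $l=j$, we get $E_i\le E(S\cup\{j\})<E(\{i,j\}^c)$.
\end{proof}

Define
\[
\ell=\sum_{i\in I}E_iq_i,\qquad b=1-\max_{i\in I}q_i .
\]
The function $b\geq0$ vanishes exactly at the vertices of $F$.

\begin{proposition}\label{prop:load}
There is $c_0>0$ such that, uniformly in $\phi\in H^1(\Omega)$,
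\begin{equation}\label{load}
Q(\phi)\ge h\int\big(\ell+c_0b-o(1)\big)\phi^2 .
\end{equation}
There are profiles $\phi_i$, $i\in I$, such that
\begin{equation}\label{vertex}
Q(\phi_i)\le h(E_i+o(1)),\qquad M(\phi_i)=q(v_i)+o(1).
\end{equation}
There is a balanced profile $\phi_*$ with $|\phi_*|\le h^{-n}$ and $Q(\phi_*)\le h(E^*+o(1))$.
\end{proposition}
\begin{proof}
Use (\ref{chi}) on $\Omega$, with $I$ in place of $S\setminus Z$ and $q_k/\sqrt h$ in place of $\xi_k/R$. The error in $Q$ from (\ref{IMS}) is $O(h^2)\|\phi\|^2$. On the support of $\chi_\emptyset$ we have $W\ge c$. For $P\ne\emptyset$, extension by zero and a dilation by $h$ give $Q(\chi_P\phi)\ge hE(P^c)\|\chi_P\phi\|^2$. On the support of $\chi_P$,
\[
E(P^c)-\ell\ge\sum_{i\in P}\big(E(P^c)-E_i\big)q_i+E(P^c)\sum_{k\notin P}q_k-C\sqrt h .
\]
By Lemma \ref{lem:cone} the coefficients of all the $q_k$ are nonnegative, and they are positive except for at most one index in $P$. So the right side is at least $c_0b-C\sqrt h$, which proves (\ref{load}).

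For (\ref{vertex}), take smooth compactly supported almost minimizers for $E_i$, shrink them by the factor $h$ and place them at $v_i$. If their accuracy improves slowly enough as $h\to0$, the supports are disjoint and $|\phi_i|\le h^{-n}$. The matrix $(M_k(\phi_i))_{i,k\in I}$ tends to the identity, so $\phi_*=\sum\sqrt{a_i}\,\phi_i$ is a balanced profile for suitable $a_i=m_i^*+o(1)$.
\end{proof}

\section{Games with unused strategies}

We consider a family of solutions with $h\to0$, in one of two situations.
\begin{description}
\item[Case a] The datum $f_0$ is fixed and lies between two positive constants. The mean strategy of the solution with $D=0$ tends to $m^*$.
\item[Case b] The ESS is global, and the data are arbitrary probability measures, which may depend on $D$.
\end{description}
In Case a, constants may depend on $f_0$. We shift time by a fixed amount, so that the solution with $D=0$ has $|y|\le\rho/2$ for all $t\ge0$. We still have $|\log f(0)|\le C$, and (\ref{crude}) holds for all $t\ge0$. Let $t^*\le\infty$ be the first time at which $|y|=\rho$. Then $t^*\to\infty$ as $h\to0$. In Case b we put $t^*=\infty$.

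In both cases (\ref{ess}) holds before $t^*$, and \emph{all times below are less than $t^*$}. We shall see at the end that $t^*=\infty$. Times may depend on $h$, and the terms $o(1)$ are uniform in them. We use the scales
\[
T=h^{-8/5},\quad T_1=h^{-199/100},\quad\delta=h^{1/40},\quad\eta=h^{1/80},\quad\omega=\exp(-h^{-4/3}).
\]

\subsection{A priori estimates}

For $\lambda\in L$ let $K_t(\lambda)=\log\|e^{\lambda\cdot q}f(t)\|$. By Jensen's inequality, for every balanced profile $\phi$,
\begin{equation}\label{gibbs}
K_t(\lambda)\ge\int\phi^2\log f(t)-\int\phi^2\log|\phi| .
\end{equation}

\begin{lemma}\label{lem:r}
There is $t_0$, with $t_0=0$ in Case a and $t_0\ge1$ in Case b, such that
\begin{equation}\label{rbound}
\int_s^tr\le Ch(t-s)+C/h\qquad(t_0\le s\le t),
\end{equation}
and $K_t\ge-C/h$ on $L$ for $t\ge t_0+1/h$.
\end{lemma}
\begin{proof}
Fix a smooth balanced profile $\phi_0$ supported in the interior of $\Omega$. Let $\nu$ be a probability on $F$ with mean strategy $m^*$. Let $\phi_\nu^2$ be the density of $(1-h)\zeta+h\zeta_0$, where $\zeta$ and $\zeta_0$ are independent, with laws $\nu$ and $\phi_0^2$. Then $\phi_\nu$ is balanced and $\phi_\nu^2\le Ch^{-n}$. Also $\int W\phi_\nu^2\le Ch$, and $\|\nabla\phi_\nu\|\le C/h$ by convexity of the Fisher information. So (\ref{A}) and (\ref{bal}) give
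\begin{equation}\label{nu}
\frac d{dt}\int\phi_\nu^2\log f\ge r-C_1h,
\end{equation}
with $C_1$ independent of $\nu$. Call a time $s$ \textit{quiet} if $r(s)\le2C_1h$, or if $s=0$ in Case a. In Case b, (\ref{nu}) and (\ref{crude}) show that there are arbitrarily large quiet times. We take $t_0\ge1$ to be one of them.

We claim that for each quiet $s$ there is $\nu$ with
\begin{equation}\label{start}
\int\phi_\nu^2\log f(s+1/h)\ge-C/h .
\end{equation}
For $s=0$ in Case a this follows from $|V|\le C$. Otherwise let $\xi$ have law $f(s)$. By (\ref{ess}), $|y|\le C\sqrt h$ and the expected distance of $\xi$ from $F$ is $O(h)$. Project $\xi$ onto $F$, and then contract towards a suitable point of $F$ with ratio $1-O(\sqrt h)$. Since $m^*$ is in the relative interior of $F$, this produces $\zeta\in F$ with mean strategy $m^*$. Let $\nu$ be its law. Then $p=(1-h)\zeta+h\zeta_0$ satisfies $\mathbb E|p-\xi|^2\le Ch$.

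Partition $\Omega$ into $O(h^{-n})$ cells of diameter at most $h$, and let $U_\xi$ be the cell of $\xi$. By (\ref{kernel}),
\[
\log f(s+1/h,p)\ge-\frac Ch-C\,\frac{|p-\xi|^2+h^2}{h^2}+\log\int_{U_\xi}f(s).
\]
The expectation of the last term is minus the entropy of the partition, so it is at least $-C|\log h|$. This proves (\ref{start}).

For quiet $s$ and $t\ge s+1/h$ we obtain
\begin{equation}\label{quiet}
-C/h+\int_s^t(r-C_1h)\le\int\phi_\nu^2\log f(t)\le C|\log h| .
\end{equation}
So $\int_s^t(r-C_1h)\le C/h$, a bound which is trivial for $t\le s+1/h$. It extends to every $s\ge t_0$, because $r\ge C_1h$ between the last quiet time before $s$ and $s$. Finally, apply (\ref{quiet}) with the last quiet time $s\le t-1/h$. Its left side is then at least $-C/h$, and (\ref{gibbs}) bounds $K_t$.
\end{proof}

The next lemma says that $f$ lives near $F$ and has no narrow peak in the directions of $F$.

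\begin{lemma}\label{lem:FK}
Let $t\ge t_0+T$. Then $f(t,p)\le\omega$ wherever $W(p)\ge C\delta$. If $i,j\in I$, $\alpha\geq0$, $z=\alpha(v_i-v_j)$ and $q_i(p),q_j(p)\ge\alpha+C\delta$, then
\begin{equation}\label{spread}
f(t,p)\le e^{|z|^2/(4DT)}\sqrt{f(t,p+z)f(t,p-z)}+\omega .
\end{equation}
In Case a, (\ref{spread}) also holds for $t\le T$, with a constant $C$ in place of the exponential.
\end{lemma}
\begin{proof}
Use (\ref{FK}) with $\tau=\min(t,T)$. By (\ref{ess}) and (\ref{rbound}),
\[
\int_{t-\tau}^t|g|\le C\sqrt{T/h}=Ch^{-13/10}.
\]
Let $\mathcal G$ be the event $\sup_{\sigma\leq\tau}|X_\sigma-p|<\delta$. By (\ref{displ}) and (\ref{crude}), its complement contributes at most $\exp(Ch^{-13/10}-ch^{-27/20})\le\omega/2$. If $W(p)\ge C\delta$ and $\tau=T$, then $\mathcal G$ contributes at most $\exp(Ch^{-13/10}-\delta T)\le\omega/2$.

For (\ref{spread}), let $\mathcal F(X)$ be the integrand in (\ref{FK}), and put $X^\pm_\sigma=X_\sigma\pm(1-\sigma/T)z$. On $\mathcal G$ the three paths avoid the facets $q_i=0$ and $q_j=0$, and their other coordinates agree. So $X^\pm$ is the reflection of $p\pm z+\sqrt{2D}B_\sigma\mp\sigma z/T$. The Cameron--Martin formula gives
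\[
f(t,p\pm z)\ge\mathbb E\Big[1_{\mathcal G}\,\mathcal F(X^\pm)\exp\Big(\pm\frac{z\cdot B_T}{T\sqrt{2D}}-\frac{|z|^2}{4DT}\Big)\Big].
\]
Since $V$ is affine and $X_T^\pm=X_T$, we have $\mathcal F(X^+)\mathcal F(X^-)=\mathcal F(X)^2$. The Cauchy--Schwarz inequality yields (\ref{spread}). For $t\le T$ in Case a, use $X^\pm=X\pm z$ instead, together with $|\log f(0)|\le C$.
\end{proof}

Suppose that $t\ge t_0+T$ and $|\Phi|\le Ch^{-5/4}$, and let $\Psi=e^\Phi f(t)/\|e^\Phi f(t)\|$. Since $\|f\|\ge c$, the first part of the lemma gives $\int W\Psi^2\le C\delta$. As $\int W\Psi^2\le Q(\Psi)$ too,
\begin{equation}\label{normal}
|y|\int W\Psi^2\le C\eta|y|\,Q(\Psi)^{1/2}\le C\eta\big(r+Q(\Psi)\big).
\end{equation}
Here $y$ and $r$ may be taken at a time different from $t$.

To apply (\ref{spread}) we need a set of positive mass with room to be translated.

\begin{lemma}\label{lem:room}
There is $c_1>0$ with the following property. Let $\pi$ be a probability on $\Omega$ with $|\int q\,d\pi-m^*|\le c_1$. Let $\beta\in L$ and $a>0$ satisfy $\int|\beta\cdot q|\,d\pi\le a\le c_1|\beta|$. Then there are $i,j\in I$ with $\beta_i-\beta_j\ge c_1|\beta|$ such that the set
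\[
U=\{q_i\ge c_1,\ q_j\ge c_1,\ |\beta\cdot q|\le a/c_1\}
\]
has $\pi(U)\ge c_1$.
\end{lemma}
\begin{proof}
Let $\theta=\min_Im_i^*$, and choose $k$ with $|\beta_k|$ maximal. For small $c_1$ we have $\pi(q_k\ge\theta/4)\ge\theta/2$. By Markov's inequality, on a subset of mass at least $\theta/4$ we also have $|\beta\cdot q|\le4a/\theta\le\theta|\beta_k|/8$. There, the terms of $\beta\cdot q$ with sign opposite to $\beta_k$ have total size at least $\theta|\beta_k|/8$. So $q_l\ge\theta/(8N)$ for some $l$ with $\beta_l\beta_k<0$. One such $l$ serves on a set of mass at least $\theta/(4N)$. Take $\{i,j\}=\{k,l\}$.
\end{proof}

\begin{lemma}\label{lem:early}
In Case a, for every $\varepsilon>0$ there is $t_\varepsilon$, independent of $h$, such that for small $h$ we have $t^*>T$ and $|y|\le\varepsilon$ on $[t_\varepsilon,T]$.
\end{lemma}
\begin{proof}
We check the hypotheses of Lemma \ref{lem:track} for $t<\min(T,t^*)$. Suppose that (\ref{div}) fails for some $\kappa\le c_1$ and a unit vector $\beta\in L$. Take $U,i,j$ from Lemma \ref{lem:room} with $a=\kappa$, and put $z=\frac{c_1}2(v_i-v_j)$. Integrating the last assertion of Lemma \ref{lem:FK} over $U$ gives $\int_{U+z}f\ge c$, with $c$ independent of $\kappa$. On $U+z$ we have $\beta\cdot q\ge c_1^2/2-\kappa/c_1$. For small $\kappa$ this contradicts $\int|\beta\cdot q|f<\kappa$. So (\ref{div}) holds with a fixed $\kappa$.

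Given $\theta>0$, fix a smooth balanced profile $\phi$ with $\int W\phi^2\le\theta$. Since $\int\phi^2\log f\le\int\phi^2\log\phi^2$, (\ref{A}) gives $\int_0^tr\le C\theta t+C_\theta$ for small $h$. Hence $\int_0^t|g|\le C\sqrt\theta\,t$ when $t$ is large in terms of $\theta$. As in the proof of Lemma \ref{lem:FK}, we get $f(t,p)\le Ce^{-\sqrt\theta\,t}+\omega$ wherever $W(p)\ge C\sqrt\theta$. Thus $\int Wf\le C\sqrt\theta$ after a time depending only on $\theta$.

Assume $\varepsilon<\rho$, take $\gamma$ from Lemma \ref{lem:track}, and choose $\theta$ with $C\sqrt\theta\le\gamma$. Choose $t_\varepsilon$ beyond the time just found, and such that the solution with $D=0$ has $|y(t_\varepsilon)|<\gamma$. For small $h$, Lemma \ref{lem:track} gives $|y|\le\varepsilon$ from $t_\varepsilon$ up to $\min(T,t^*)$. In particular $t^*>T$.
\end{proof}

\subsection{The energy of the balanced profile}

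The function $K_t$ is strictly convex and coercive on $L$. Let $\lambda(t)$ be its minimizer, which is $C^1$ by the implicit function theorem, and put
\[
J(t)=K_t(\lambda(t)),\qquad\psi_t=e^{\lambda(t)\cdot q-J(t)}f(t),\qquad\ecal(t)=Q(\psi_t).
\]
The profile $\psi_t$ is balanced. Selection within $F$ changes $\lambda$ and $J$, but it does not change $\psi_t$. The price of passing to $\psi_t$ is the term $D|\nabla\Phi|^2$ in (\ref{B}), which we now show to be negligible.

\begin{lemma}\label{lem:tilt}
For $t\ge t_0+T$ we have $|\lambda(t)|\le Ch^{-6/5}$ and $|\lambda(t)|\le Ch^{-7/5}|y|+h^{-3/4}$.
\end{lemma}
\begin{proof}
Let $\lambda$ minimize $K=K_t$ on the ball $|\lambda|\le h^{-5/4}$. Put $\psi=e^{\lambda\cdot q-K(\lambda)}f$ and $a=1+K(0)-K(\lambda)\ge1$. Jensen's inequality gives $K(\lambda)\ge\lambda\cdot y-C$. With (\ref{crude}) and Lemma \ref{lem:r},
\begin{equation}\label{a}
a\le C\min\big(1/h,\ |\log h|+|\lambda||y|\big).
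\end{equation}
The gradient $\nabla K(\lambda)$ is the projection of $M(\psi)$ onto $L$. It is a nonnegative multiple of $\beta:=-\lambda$, and it vanishes unless $|\lambda|=h^{-5/4}$. By convexity $|\nabla K(\lambda)||\lambda|\le a$, so $|\nabla K(\lambda)|\le Ch^{1/4}$. Since $\int W\psi^2\le C\delta$, we get $M(\psi)=m^*+o(1)$. Moreover $\int\beta\cdot q\,\psi^2\ge0$ and $\|e^{\beta\cdot q}\psi\|=e^{a-1}$. Jensen's inequality therefore gives
\[
\int|\beta\cdot q|\psi^2\le2\int(\beta\cdot q)_+\psi^2\le2a .
\]

We claim that $DT|\lambda|^2\le Ca$. Note that $DT|\lambda|\le h^{3/20}$, so this is clear if $2a>c_1|\lambda|$. Otherwise take $U,i,j$ from Lemma \ref{lem:room}, applied to $\psi^2$ and $2a$. Let $z=\alpha(v_i-v_j)$ with $\alpha=\theta DT|\lambda|$, where $\theta$ is a small constant. By (\ref{spread}), on $U$,
\[
\psi(p)^2\le2e^{|z|^2/(2DT)}\psi(p+z)\psi(p-z)+o(1).
\]
On $U+z$ we have $\beta\cdot q\ge c_1\alpha|\lambda|-2a/c_1$. Integrating over $U$, we find
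\[
c_1/4\le e^{|z|^2/(2DT)}\|\psi\|_{L^2(U+z)}\le\exp\big((C\theta^2-c_1\theta)DT|\lambda|^2+Ca\big).
\]
The claim follows by fixing $\theta$ small. Since $DT=h^{7/5}$, the claim and (\ref{a}) give both bounds for $\lambda$. The first bound shows that $\lambda$ is interior to the ball, so $\lambda=\lambda(t)$.
\end{proof}

In particular $D|\lambda|^2\le C\eta(r+h)$. We apply (\ref{B}) with $\Phi=\lambda(t)\cdot q$. The term containing $\lambda'$ vanishes because $\psi_t$ is balanced. By (\ref{bal}) and (\ref{normal}),
\begin{equation}\label{J}
|J'-r+\ecal|\le C\eta(r+\ecal+h)\qquad(t\ge t_0+T).
\end{equation}
Put $t_1=T+T_1$ in Case a, and $t_1=t_0+T+h^{-5}$ in Case b.

\begin{proposition}\label{prop:energy}
For all $t\ge t_1$,
\[
\frac1{T_1}\int_{t-T_1}^t\ecal\le h(E^*+o(1)).
\]
\end{proposition}
\begin{proof}
We first treat a long interval. Let $\tau_0=\min(h^{-5},t-t_0-T)\ge T_1$ and $s=t-\tau_0$. Then $\int\phi_*^2\log f(s)\ge-o(h\tau_0)$. Indeed, if $\tau_0=h^{-5}$ this follows from (\ref{crude}). Otherwise we are in Case a with $s=T$, and (\ref{A}) gives the lower bound $-ChT$.

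By (\ref{ess}) and (\ref{rbound}), $\int_s^t|y|=o(\tau_0)$ and $\eta\int_s^tr=o(h\tau_0)$. Here we used $\eta/h=o(hT_1)$. So (\ref{gibbs}), (\ref{A}) and (\ref{bal}) give
\[
J(t)\ge\int_s^tr-h\tau_0(E^*+o(1)).
\]
On the other hand $J(s)\le K_s(0)\le C|\log h|$. Integrating (\ref{J}), we obtain
\begin{equation}\label{long}
\frac1{\tau_0}\int_{t-\tau_0}^t\ecal\le h(E^*+o(1)).
\end{equation}

Next we show that $\ecal$ is almost decreasing. Let $s\in[t-\tau_0,t]$ be arbitrary, and use $\psi_s$ as a fixed test profile. For this profile and $\lambda=\lambda(s)$, (\ref{gibbs}) is an equality at time $s$. Hence, by (\ref{A}), (\ref{bal}) and (\ref{normal}),
\[
J(t)-J(s)\ge(1-C\eta)\int_s^tr-(1+C\eta)(t-s)\ecal(s).
\]
When we compare with (\ref{J}), the increment of $J$ and the main term $\int r$ cancel. Using (\ref{rbound}) for the remainder,
\[
\int_s^t\ecal\le(1+C\eta)(t-s)\ecal(s)+C\eta\big(h(t-s)+1/h\big).
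\]
Put $\Theta(\tau)=h+\tau^{-1}\int_{t-\tau}^t\ecal$, so that $h+\ecal(t-\tau)=\Theta+\tau\Theta'$. The last inequality implies
\[
\tau\Theta'\ge-C\eta\,\Theta-C\eta/(h\tau).
\]
Multiply by $\tau^{C\eta-1}$ and integrate over $[T_1,\tau_0]$, where $\tau^{C\eta}=1+o(1)$. This gives
\[
\Theta(T_1)\le(1+o(1))\Theta(\tau_0)+C\eta/(hT_1).
\]
The last term is $o(h)$, and (\ref{long}) completes the proof.
\end{proof}

\subsection{Asymptotic behavior of the solutions}

We now pass from averages to individual times. The next lemma says that groups placed at the vertices take over, provided that they are not too small at the start.

\begin{lemma}\label{lem:agmon}
Let $s\ge t_0+T$, or $s=0$ in Case a. Let $t=s+\tau$ with $|\log h|\ll h\tau\ll1/h$. Suppose that some profiles $\phi_i$, $i\in I$, satisfy (\ref{vertex}) and $\int\phi_i^2\log f(s)\ge-o(h\tau)$. Then $\int bf(t)=o(1)$.
\end{lemma}
\begin{proof}
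For $i\in I$ and $\sigma\in[s,t]$ let $G_i(\sigma)=\int_s^\sigma g_i$. We have $M_j(\phi_i)=O(h)$ for $j\in Z$, and $\int_s^t|y|=o(\tau)$ by (\ref{rbound}). So (\ref{A}) and (\ref{crude}) give
\[
G_i(\sigma)\le h\tau(E_i+o(1))+o(1)|G(\sigma)| .
\]
Since $\sum m_i^*G_i(\sigma)=\int_s^\sigma r\ge0$, we have $|G|\le C\max_iG_i$. Therefore
\begin{equation}\label{G}
|G(\sigma)|\le Ch\tau,\qquad\int_s^tr\le Ch\tau,\qquad G_i(t)\le h\tau(E_i+o(1)).
\end{equation}
Take
\[
\Phi(\sigma,p)=h(\sigma-s)(\ell+c_0b)-\sum_{i\in I}G_i(\sigma)q_i .
\]
Then $|\Phi|+|\nabla\Phi|\le Ch\tau$, so $D|\nabla\Phi|^2=o(h)$. By (\ref{B}),
\[
\frac d{d\sigma}\log\|e^\Phi f\|\le-Q(\Psi)+h\int(\ell+c_0b)\Psi^2+o(h)+C|y|\int W\Psi^2 .
\]
For $\sigma\ge t_0+T$ the last term is at most $C\eta(r+Q(\Psi))$, by (\ref{normal}). Earlier times occur only in Case a. There, for any fixed small $\varepsilon$, Lemma \ref{lem:early} bounds this term by $C\varepsilon Q(\Psi)$ on $[t_\varepsilon,T]$, and it is at most $C$ on $[0,t_\varepsilon]$. Using (\ref{load}) and (\ref{G}), we obtain
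\[
\log\|e^{\Phi(t)}f(t)\|\le C|\log h|+C_\varepsilon+h\tau(C\varepsilon+o(1)).
\]
By Jensen's inequality the left side is at least $\int\Phi(t)f(t)-C$. By (\ref{G}), $\Phi(t)\ge h\tau(c_0b-o(1))$. As $\varepsilon$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:pure}
For all $t\ge t_1+T_1$ we have $\int bf(t)=o(1)$.
\end{lemma}
\begin{proof}
By (\ref{rbound}), the times in $[t-2T_1,t-T_1]$ with $r>h^{9/10}$ have measure $O(h^{-19/10})=o(T_1)$. By Proposition \ref{prop:energy} this interval contains a time $s$ with
\[
r(s)\le h^{9/10},\qquad\ecal(s)\le h(E^*+o(1)).
\]
Write $\psi=\psi_s$. Since $M(\psi)=m^*+o(1)$, we have $\int\ell\psi^2=E^*+o(1)$, and (\ref{load}) gives $\int b\psi^2=o(1)$. Thus $\psi^2$ converges weakly to $\sum m_i^*\delta_{v_i}$.

Fix smooth $\chi_i$, $i\in I$, with $\sum\chi_i^2=1$ and $\chi_i(v_i)=1$. By (\ref{IMS}) and (\ref{load}),
\[
\sum_iQ(\chi_i\psi)\le h(E^*+o(1)),\qquad Q(\chi_i\psi)\ge h(m_i^*E_i-o(1)).
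\]
So each $Q(\chi_i\psi)$ equals $h(m_i^*E_i+o(1))$, and the profiles $\phi_i=\chi_i\psi/\|\chi_i\psi\|$ satisfy (\ref{vertex}).

At time $s$ we have $\log f=\log\psi-\lambda\cdot q+J$, where $\psi^2\log\psi\ge-1$ and $J\ge-C(1+|\lambda|)$. Lemma \ref{lem:tilt} gives $|\lambda(s)|\le Ch^{-19/20}=o(hT_1)$. Hence $\int\phi_i^2\log f(s)\ge-o(hT_1)$, and Lemma \ref{lem:agmon} applies.
\end{proof}

We can now prove the main result. Let $\dist$ be the $1$-Wasserstein distance, which metrizes weak convergence on $\Omega$.

\begin{theorem}[Purification]\label{thm:main}
Assume (\ref{H}). Let $m^*$ be a regular ESS which is not completely mixed, and let $\mu^*=\sum_im_i^*\delta_{v_i}$.
\begin{description}
\item[(a)] Let $f_0$ lie between two positive constants, and suppose that for $D=0$ the mean strategy tends to $m^*$. If $\tau_DD^{1/3}/|\log D|\to\infty$, then
\[
\lim_{D\to0}\ \sup_{t\ge\tau_D}\ \dist(f(t),\mu^*)=0 .
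\]
\item[(b)] If $m^*$ is global, then, with the supremum taken over all probability measures,
\[
\lim_{D\to0}\ \sup_{f_0}\ \limsup_{t\to\infty}\ \dist(f(t),\mu^*)=0 .
\]
\end{description}
In both cases, the upper and lower limits as $t\to\infty$ of the average load $t^{-1}\int_0^t(m^*-m)\cdot\acal m$ equal $(E^*+o(1))D^{1/3}$.
\end{theorem}
\begin{proof}
We have $\dist(f,\mu^*)\le C(\int bf+|y|)$. Moreover, if $\int bf=o(1)$, then $f$ is within $o(1)$ of $\sum m_i\delta_{v_i}$. So $\int Wf=o(1)$, and (\ref{div}) holds with a fixed $\kappa$.

In Case a, apply Lemma \ref{lem:agmon} with $s=0$ and the profiles of Proposition \ref{prop:load} for $t\le t_1+T_1$, and Lemma \ref{lem:pure} afterwards. This gives $\int bf=o(1)$ on $[\min(\tau_D,T),t^*)$. By Lemma \ref{lem:early}, $y=o(1)$ on $[\min(\tau_D,T),T]$. By Lemma \ref{lem:track}, $y=o(1)$ on $[T,t^*)$ as well. Hence $t^*=\infty$ for small $h$, and (a) follows.

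In Case b, (\ref{rbound}) provides a time $s\ge t_1+T_1$ with $r(s)\le Ch$. Lemmas \ref{lem:pure} and \ref{lem:track} give $\int bf+|y|=o(1)$ on $[s,\infty)$. Since the family of data was arbitrary, (b) follows.

Finally, for fixed $h$ the function $J$ is bounded. So by (\ref{J}) and (\ref{rbound}) the long time averages of $r$ and $\ecal$ differ by $o(h)$. That of $\ecal$ is at most $h(E^*+o(1))$ by Proposition \ref{prop:energy}. It is at least $h(E^*-o(1))$ by (\ref{load}), because $M(\psi_t)=m^*+o(1)$.
\end{proof}

\subsection{Stationary solutions}\label{sub:stat}

For stationary solutions no stability assumption is needed.

\begin{proposition}
Assume (\ref{H}), and let $\acal$ be arbitrary. Consider stationary solutions of (\ref{model}) with $D\to0$ and $m\to m^*$. If the payoffs $(\acal m^*)_k$ are not all equal, then $m^*$ is a Nash equilibrium and $f\to\sum m_i^*\delta_{v_i}$ weakly.
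\end{proposition}
\begin{proof}
Put $w_j=\max_k(\acal m^*)_k-(\acal m^*)_j$, and apply Section \ref{sec:load} with $I=\{j:w_j=0\}$. We have $V=-W+g\cdot q$, where each $g_k$ tends to $r^*=\max_k(\acal m^*)_k-m^*\cdot\acal m^*\ge0$. Testing (\ref{A}) with a fixed compactly supported almost minimizer for $E_i$, rescaled at $v_i$, gives
\[
g_i\le h(E_i+\varepsilon)+C_\varepsilon h|g|\qquad(i\in I)
\]
for every $\varepsilon>0$. Hence $r^*=0$, so $m^*$ is a Nash equilibrium, and $g\cdot q\le h\ell+o(h)+o(1)W$. Now (\ref{B}) with $\Phi=b/\sqrt h$, together with (\ref{load}), gives $\int b\Psi^2=o(1)$. Two applications of Jensen's inequality and (\ref{crude}) yield
\[
\int\Phi f-C\le\log\|e^\Phi f\|\le\log\|f\|+\int\Phi\Psi^2=o(h^{-1/2}).
\]
So $\int bf=o(1)$.
\end{proof}

\subsection{A special case: a costly copy of a strategy}

Take any game $\acal$ with a completely mixed ESS $m^*$. Add a pure strategy which acts exactly like the first one, but costs its user an amount $w>0$. For a strategy $m$ of the enlarged game, let $\tilde m$ be obtained by merging the copy with the original. Then
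\[
r=(m^*-\tilde m)\cdot\acal\tilde m+w\,m_{N+1},
\]
so $(m^*,0)$ is a regular global ESS. The new strategy is strictly dominated, and its frequency vanishes in the limit. Nevertheless, for every fixed $w>0$, it changes the outcome from that of Theorem \ref{thm:mixed} to that of Theorem \ref{thm:main}(b).

For instance, the Hawk or Dove game simulated in \cite{BNP} has $m^*=(17/36,19/36)$. With these two strategies the population stays spread over the whole interval, however small $D$ is. With the costly copy, every population approaches, as $t\to\infty$ and then $D\to0$, a fraction $17/36$ of pure hawks and a fraction $19/36$ of pure doves.

\section{Conclusions}

In the model (\ref{model}), small mutations determine how a regular ESS is carried by the individuals. Under the hypotheses of Theorems \ref{thm:mixed} and \ref{thm:main}, the population is diffuse if all pure strategies are used, and it consists of pure strategists otherwise. In neither case does it become monomorphic at a properly mixed strategy.

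We have not proved convergence to a stationary solution at fixed $D$. In the completely mixed case we have not identified the limit density, for which \cite{RR} gives the candidate when $N=2$. The dynamics near non-regular equilibria, and zero-sum games, are not covered. Finally, the advantage of the corners comes from a constant diffusion reflected at the walls. Mutation laws which degenerate at the boundary, or simplices with obtuse angles, need a separate analysis.

\end{document}
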